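# Temperature Schedules for Contrastive Divergence in Gaussian Diffusions

Claude

*Autonomous unpublished manuscript*

**This letter determines how much faster a linear stochastic neural network can reach equilibrium, and hence how much of the bias of two-stage contrastive divergence (CD) can be removed, when the temperature varies during a learning trial. Suppose the connectivity matrix has distinct eigenvalues $\lambda_j$. The least time in which a temperature schedule makes the CD statistic equal to the log-likelihood gradient is $\sum_j\lambda_j^{-1}-(2.338\ldots+o(1))(\sum_j\lambda_j^{-3})^{1/3}$ as the number of slow modes grows. The constant comes from the first zero of the Airy function and does not depend on the shape of the spectrum. If only a lower bound $m$ on the eigenvalues is known, a single schedule of length $t$ reduces the worst-case bias from $e^{-2mt}$ to $e^{-\pi mt+o(t)}$ in every dimension. Arbitrarily small variations of the temperature achieve this rate, and arbitrarily large ones cannot improve it. We also find the second term of the exponent and the corresponding law for every condition number.**

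## 1 Introduction

Movellan (2008) studied CD (Hinton, 2002) in Gaussian diffusions and closed with a proposal to split each learning trial in two. The network would first relax without noise until it finds the equilibrium mean, and would then run at its nominal temperature to produce the CD statistic. The first stage has a side effect: it collapses the covariance of the state. Until the second stage has rebuilt that covariance, CD is biased with respect to equilibrium maximum likelihood (ML). The proposal is a temperature schedule with two levels, so it is natural to ask how much better the best schedule would be. We answer this question both for a known and for an unknown spectrum.

Learning with short runs at a fixed temperature has been examined by Nijkamp, Hill, Zhu, and Wu (2019) and, for Gaussian models, by Agoritsas, Catania, Decelle, and Seoane (2023). The work closest to ours is in physics and control. Prados (2021) and Patrón, Prados, and Plata (2022) asked for the least time in which the bath temperature can carry an overdamped oscillator between two equilibria. They showed that optimal protocols alternate between extreme temperatures, worked out low-dimensional cases, and found that the time increases with the dimension. Lohéac, Trélat, and Zuazua (2021) proved that time-optimal nonnegative controls of linear systems with real spectrum are finite trains of impulses. Such trains are positive quadrature rules for exponentials (Karlin & Studden, 1966).

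These results describe the form of an optimal control. We know of no earlier asymptotic formula for the least time with a general spectrum, nor of a determination of the best rate with an unknown spectrum. The second problem is related to the approximation of $1/x$ by exponential sums (Braess & Hackbusch, 2005), where the budget is the number of terms; here it is the largest exponent. Brown and Grabovsky (2024) solve a different extremal problem for Laplace transforms of positive measures, that of extrapolation.

We take the first stage to be complete and start the clock when it ends. A *schedule* of length $t$ is an integrable function $v\ge0$ on $[0,t]$, extended by zero. Its value $v(s)$ is the relative temperature when a time $s$ remains in the trial:

$$dX_u=\theta(\gamma-X_u)\,du+\sqrt{2\tau\,v(t-u)}\;dB_u,\qquad X_0=\gamma .\tag{1.1}$$

The connectivity matrix $\theta$ is symmetric positive definite, $\gamma$ is the equilibrium mean, $\tau>0$ is the nominal temperature, and $B$ is a Brownian motion. The equilibrium distribution is $\mathcal N(\gamma,\sigma_\infty)$ with $\sigma_\infty=\tau\theta^{-1}$. By the Itô isometry, $X_t\sim\mathcal N(\gamma,\sigma_t)$, where

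$$\sigma_t=2\tau\int_0^t e^{-2s\theta}v(s)\,ds=\sigma_\infty\,(I-r_v(\theta)),\tag{1.2}$$

$$r_v(\lambda)\stackrel{\rm def}{=}1-2\lambda\int_0^t e^{-2\lambda s}v(s)\,ds.\tag{1.3}$$

The two-stage proposal is $v=1$, for which $r_v(\lambda)=e^{-2\lambda t}$.

## 2 Scheduled CD and ML

Let $\xi$ be the target random vector, and suppose $S=\mathbb E[(\xi-\gamma)(\xi-\gamma)']$ is positive definite. For symmetric connections, the CD statistic and the equilibrium log-likelihood gradient are

$$H_t=\frac1{2\tau}(\sigma_t-S),\qquad H_\infty=\frac1{2\tau}(\sigma_\infty-S)\tag{2.1}$$

(Movellan, 2008, equations 2.8 and 2.9). The ML solution is $\theta_{\rm ML}=\tau S^{-1}$. If $\theta_{\rm CD}$ is a fixed point of CD, equation 1.2 gives

$$H_t-H_\infty=-\tfrac12\theta^{-1}r_v(\theta),\qquad \theta_{\rm CD}\,\theta_{\rm ML}^{-1}-I=-r_v(\theta_{\rm CD}).\tag{2.2}$$

Thus $r_v$ measures both the error of each update and the relative bias of the solution (see also the appendix, remark 2). How small it can be made depends on what is known about $\theta$.

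- **Case 1: The spectrum is known.** Let $\lambda_1<\dots<\lambda_N$ be the distinct eigenvalues of $\theta$. Call $v$ *exact* if $r_v$ vanishes at all of them. Then $X_t$ has the equilibrium distribution and $H_t=H_\infty$. Let $t_*$ be the infimum of the lengths of exact schedules, and put

$$M=\sum_j\lambda_j^{-1},\qquad \ell=\Big(\sum_j\lambda_j^{-3}\Big)^{1/3}.\tag{2.3}$$

  Every network satisfies $|t_*-M|\le C\ell$, with an absolute constant $C$. Moreover, as $\lambda_1\ell\to\infty$,

$$\boxed{t_*=M-(a+o(1))\,\ell,\qquad a=2.33810\ldots,}\tag{2.4}$$

  where $-a$ is the largest zero of the Airy function (see the appendix, theorem 1). For example, if the eigenvalues stay in a fixed compact interval of $(0,\infty)$, then $M$ is of order $N$ and $\ell$ is of order $N^{1/3}$. For a simple spectrum, the leading term is $\operatorname{tr}\theta^{-1}$.

- **Case 2: The spectrum is only known to lie in $[m,L]$.** This is the relevant case when $\theta$ changes during learning. The least worst-case bias is

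$$\epsilon_t\stackrel{\rm def}{=}\inf_v\ \sup_{m\le\lambda\le L}|r_v(\lambda)|,\tag{2.5}$$

  where $v$ ranges over schedules of length $t$. Let $k=m/L<1$, and let $K(k)=\int_0^{\pi/2}(1-k^2\sin^2x)^{-1/2}dx$ be the complete elliptic integral. As $t\to\infty$ (see the appendix, theorem 2),

$$\boxed{\log\frac1{\epsilon_t}=K(k)\Big[\,2mt+(a+o(1))\big(4(1+k^2)\,mt\big)^{1/3}\Big].}\tag{2.6}$$

  The schedule $v=1$ gives the exponent $2mt$. The optimal speedup is therefore $K(m/L)$, which is about $2.32$ for $L=1.1m$ and $1.69$ for $L=2m$.

- **Case 3: Only the lower bound $m$ is known.** Equation 2.6 remains valid for $L=\infty$, and the gain does not disappear, because $K(0)=\pi/2$:

$$\log\frac1{\epsilon_t}=\pi mt+\Big(\frac{\pi a}2+o(1)\Big)(4mt)^{1/3}.\tag{2.7}$$

The following picture explains the form of equation 2.4. A schedule is exact when the Laplace transform of the temperature deficit $1-v$ vanishes at each $2\lambda_j$. That transform then contains the all-pass filter

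$$b(z)=\prod_j\frac{2\lambda_j-z}{2\lambda_j+z}=\exp\Big(-Mz-\frac{\ell^3z^3}{12}-\cdots\Big).\tag{2.8}$$

The filter delays slow signals by $M$ and spreads them, through its cubic term, over a width $\ell$. The proof shows that this cubic term is all that matters near time $M$. One solvable spectrum therefore determines the constant for all of them.

**2.1 Summary of Results.** A schedule can remove the bias of two-stage CD completely, in a time close to the sum of the distinct relaxation times $1/\lambda_j$. Without detailed knowledge of the spectrum, it can divide the time needed for high accuracy by $K(m/L)\ge\pi/2$, and by no more. For any fixed $\delta>0$, the leading terms in all three cases are attained with temperatures between $(1-\delta)\tau$ and $(1+\delta)\tau$. Larger excursions affect only lower-order terms.

## 3 Starting from Another Temperature

Suppose the network starts at equilibrium at a temperature $v_0\tau$, where $v_0\ge0$ and $v_0\ne1$. Section 2 treated $v_0=0$. The least time needed to reach equilibrium at temperature $\tau$ still satisfies

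$$|t_*-M|\le C(v_0)\,\ell\tag{3.1}$$

(see the appendix, remark 1). Since $\ell/M\le(\lambda_1M)^{-2/3}$, it follows that $t_*/M\to1$ whenever $\lambda_1M\to\infty$. This determines, to leading order in high dimension, the connection time studied by Patrón et al. (2022). The leading term is the same for heating and for cooling, and it does not depend on the two temperatures.

## 4 Networks with Hidden Units

Let the state consist of observable units $Y$ and hidden units $Z$. The log-likelihood gradient is then the difference between the second moments about $\gamma$ of a free phase and of a phase with $Y$ clamped to $\xi$, divided by $2\tau$.

In the clamped phase, $Z$ is a Gaussian diffusion whose connectivity is a principal submatrix of $\theta$. Its spectrum lies in $[m,L]$ whenever that of $\theta$ does, so one schedule serves both phases. Suppose each phase starts at its own equilibrium mean and $|r_v|\le\varepsilon$ on $[m,L]$. By equation 1.2, each second moment is in error by at most $\tau\varepsilon/m$ in operator norm, and hence

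$$\|H_t-H_\infty\|\le\varepsilon/m.\tag{4.1}$$

The rates in equations 2.6 and 2.7 are therefore available for any number of hidden units and any pattern of connections.

## 5 Conclusion

We determined what temperature control can contribute to two-stage CD in Gaussian diffusions. With a known spectrum, it gives exact ML updates in finite time. With only a lower bound on the spectrum, it multiplies the exponential rate of convergence by exactly $\pi/2$. The schedules achieving this depend on the length of the trial and on the spectral bounds, but not on the data or the dimension. They are obtained by imposing exactness at a finite set of rates (see the appendix, lemma 8), which is a linear feasibility problem.

The analysis has limits. It concerns continuous time and temperatures that do not depend on the state. It does not count the first stage, which no schedule can shorten, since the mean of a linear network does not respond to temperature. The $o(1)$ terms come from a compactness argument and carry no rate. Whether part of the gain survives in nonlinear networks remains open.

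## Appendix: Derivations

**A.1 Notational Conventions.** A *spectrum* is a list $0<\lambda_1\le\dots\le\lambda_N$. We allow repetitions because lemma 5 needs them. The quantities $M$, $\ell$, and $b$ are defined by sums and products over the list, as in equations 2.3 and 2.8. We write

$$z_j=2\lambda_j,\qquad D(z)=b(z)e^{Mz},\qquad \hat f(z)=\int f(s)e^{-zs}\,ds.$$

The letter $C$ denotes absolute constants. Along a sequence of spectra, indexed by $n$, we often omit the index.

Let $V$ be the real span of the functions $s^ie^{-z_js}$ on $s\ge0$, with $i$ smaller than the multiplicity of $z_j$. In integrals and convolutions, these functions are set to zero for $s<0$. The *defect* of a finite positive measure $\nu$ on $[0,\infty)$ is

$$d(\nu)=\sup_{0\ne f\in V}\ \Big|\int f\,d\nu-\int_0^\infty f\,ds\Big|\Big/\|f\|_1 .$$

A schedule is exact if and only if $v(s)\,ds$ has defect zero. Changing the unit of time multiplies $t_*$, $M$, and $\ell$ by a common factor and preserves defects. A sequence of spectra is *regular* if $\ell=1$ and $\lambda_1\to\infty$. In that case $M\ge\lambda_1^2\to\infty$.

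We use Wiener's norm $\|\Phi\|_W=\sum_{i\in\mathbb Z}\sup_{[i,i+1]}|\Phi|$. It dominates the $L^1$ and supremum norms. A translation at most doubles it, so $\|p*\Phi\|_W\le2\|p\|_1\|\Phi\|_W$.

A *test function* is a continuous $\Phi$ on $\mathbb R$, with $\|\Phi\|_W<\infty$, such that the function $s\mapsto\Phi(s-M)$ on $s\ge0$ belongs to $V$. If $\Phi$ is a test function, so is $\Phi(\cdot+x)$ for every $x\ge0$. So too is $p*\Phi$ for every integrable $p$ supported in $(-\infty,0]$. Writing $\bar\nu$ for the translate of $\nu$ by $-M$, we have for every test function

$$\Big|\int\Phi\,d\bar\nu-\int_{-M}^\infty\Phi\,du\Big|\le d(\nu)\,\|\Phi\|_1.\tag{A.1}$$

A *bump* is a smooth function $\chi\ge0$ with integral 1 and compact support in $(-\infty,0]$.

**Lemma 1.** *Let $t>0$.*

*(i) If there is no exact schedule of length $t$, some nonzero $f\in V$ satisfies $f\ge0$ on $[0,t]$ and $\int_0^\infty f\le0$.*

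*(ii) If $0<\delta\le1$ and $\int_t^\infty|f|\le\delta\int_0^t|f|$ for all $f\in V$, there is an exact schedule with $|v-1|\le\delta$ on $[0,t]$.*

**Proof.** (i) The functionals $f\mapsto\int fv$ form a convex cone in the finite-dimensional dual of $V$, and this cone omits $f\mapsto\int f$. By separation, some $f\ne0$ satisfies $\int fv\ge\int f$ for all schedules $v$. Taking $v=0$ gives $\int f\le0$. Taking large multiples of indicator functions gives $f\ge0$ on $[0,t]$.

(ii) By the Hahn–Banach theorem in $L^1[0,t]$, there is a function $e$ with $|e|\le\delta$ and $\int_0^tfe=\int_t^\infty f$ on $V$. Take $v=1+e$. ∎

**Lemma 2.** *For $|z|\le z_1/2$,*

$$\log D(z)=-\frac{\ell^3z^3}{12}\Big(1+O\big(|z|^2/z_1^2\big)\Big).\tag{A.2}$$

*For real $y$ and for $\rho\ge0$,*

$$|D(iy)|=1,\qquad |D'(iy)|\le\ell^3y^2/4,\tag{A.3}$$

$$\log|D(\rho e^{\pm2\pi i/3})|\le-\frac{\ell^3}{24}\min(\rho^3,\rho z_1^2).\tag{A.4}$$

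**Proof.** We have $M=2\sum z_j^{-1}$ and $\ell^3=8\sum z_j^{-3}$. Equation A.2 follows from

$$\log D(z)=-2\sum_j\big(\operatorname{artanh}(z/z_j)-z/z_j\big).$$

On the imaginary axis, each factor of $D$ has modulus 1, and the derivative of the phase is $\sum_j2y^2/(z_j(z_j^2+y^2))$. This gives equation A.3.

The left side of equation A.4 equals $\sum_j\psi(\rho/z_j)$, where

$$\psi(x)=\frac12\log\frac{1+x+x^2}{1-x+x^2}-x,\qquad \psi'(x)=-\frac{2x^2+x^4}{1+x^2+x^4}\le-\min(x^2,1).$$

Hence $\psi(x)\le-\frac13\min(x^3,x)$, and $\psi(\rho/z_j)\le-\frac13z_j^{-3}\min(\rho^3,\rho z_1^2)$. Sum over $j$. ∎

Contour integrals of Blaschke products such as $b$ are a standard tool for exponential sums (Newman, 1976; Borwein & Erdélyi, 1995). Part (ii) of the next lemma is an infinite-finite range inequality; see Erdélyi (2016) for an earlier one.

**Lemma 3.** *Let $f\in V$, $h=\hat f/b$, and $F(u)=f(M+u)$.*

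*(i) The function $h$ is the transform of an integrable function supported in $(-\infty,0]$, and $|h|\le\|f\|_1$ on $\operatorname{Re}z\le0$.*

*(ii) If $\ell=1$, then $|F(u)|\le Ce^{-u/2}\|f\|_1$ for $u\ge1$.*

*(iii) Along a regular sequence, if $\|f_n\|_1$ is bounded, a subsequence of the $F_n$ converges locally uniformly to a function $F$ that is entire and is integrable on $\mathbb R$.*

**Proof.** (i) We have $\hat f=p/\prod(z_j+z)$ for a polynomial $p$ of degree less than $N$. Thus $h=p/\prod(z_j-z)$ vanishes at infinity and has its poles in the right half-plane. Partial fractions give the first claim. On the imaginary axis $|h|=|\hat f|\le\|f\|_1$, and the maximum principle gives the second.

(ii) Let $\Gamma$ be the upward contour formed by the rays $\rho e^{\pm2\pi i/3}$, $\rho\ge1$, and the segment joining their endpoints. Since $\ell=1$, we have $z_1\ge2$, so the poles of $\hat f$ lie to the left of $\Gamma$. By the residue theorem,

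$$F(u)=\frac1{2\pi i}\int_\Gamma D(z)h(z)e^{zu}\,dz,\qquad u>-M.\tag{A.5}$$

On the segment, $\operatorname{Re}z=-1/2$ and $|D|\le C$ by equation A.2. On the rays, $\operatorname{Re}z=-\rho/2$ and $|D|\le1$ by equation A.4. The bound follows.

(iii) Fix $R$. Once $z_1^2\ge24(R+1)$, equation A.4 shows that the integral in equation A.5 is analytic on the complex disk $|u|<R$, with a bound independent of $n$. Apply Montel's theorem and a diagonal argument. Since $M\to\infty$, Fatou's lemma shows that the limit is integrable. ∎

We call any $F$ obtained as in part (iii) an *edge limit*. By part (ii), $\int_c^\infty|F_n-F|\to0$ for every real $c$. Applying Fatou's lemma on $(-\infty,c]$ then shows that

$$F_n\ge0\text{ on }(-\infty,c]\text{ for large }n\quad\Longrightarrow\quad\int F\le\liminf_n\int F_n.\tag{A.6}$$

The next lemma is the source of universality. An edge limit produced by one sequence of spectra can be used, after smoothing, with any other.

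**Lemma 4.** *Let $\chi$ be a bump.*

*(i) Along any sequence with $\ell\to0$, there are test functions converging to $\chi$ in $\|\cdot\|_W$.*

*(ii) Let $F$ be an edge limit. Along any regular sequence, there are test functions converging to $F*\chi*\chi$ in $\|\cdot\|_W$.*

**Proof.** For the $n$th spectrum, define real functions $J_n^\pm$ by their transforms $\hat\chi D^{\pm1}$ on the imaginary axis.

We first check that $J_n^+$ is a test function. By partial fractions, $b=(-1)^N+\hat\beta$ for some $\beta\in V$. The function $J_n^+(\cdot-M)$ has transform $\hat\chi b$. For $s\ge0$ it therefore equals $\int_0^\infty\chi(-x)\beta(s+x)\,dx$, which belongs to $V$.

Next, for any smooth $J$, the Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|J\|_W^2\le(\|J\|_1+\|J'\|_1)^2\le C\int(1+y^2)\Big(|\hat J(iy)|^2+\Big|\frac{d}{dy}\hat J(iy)\Big|^2\Big)dy.\tag{A.7}$$

If $\ell\to0$, then $z_1\ge2/\ell\to\infty$, and equation A.2 gives $D\to1$ locally uniformly in $\mathbb C$. Along a regular sequence it gives $D\to e^{-z^3/12}$. The function $\hat\chi(iy)$ and its derivative decay faster than any power of $y$, so equation A.3 permits dominated convergence in equation A.7. In the first case $J_n^+\to\chi$ in $\|\cdot\|_W$, which proves (i). In the second case $J_n^\pm\to J^\pm$ in $\|\cdot\|_W$, where $J^\pm$ has transform $\hat\chi e^{\mp z^3/12}$. These limits are the same for all regular sequences.

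Now let $F_n\to F$ along the sequence that defines $F$. The transform of $F_n*J_n^-$ is $h_n\hat\chi$, so by lemma 3(i) this function vanishes on $(0,\infty)$. The $F_n$ are bounded in $L^1$ and converge locally uniformly. The $J_n^-$ converge uniformly to a function that vanishes at infinity. Hence $F_n*J_n^-\to p\stackrel{\rm def}{=}F*J^-$ pointwise, and $p$ is integrable and supported in $(-\infty,0]$.

Along any regular sequence, the functions $p*J_n^+$ are therefore test functions. They converge in $\|\cdot\|_W$ to $F*J^-*J^+=F*\chi*\chi$. ∎

We need two classical facts about the Laguerre polynomial $\mathcal L_n$ (Szegő, 1975, section 3.4 and theorem 6.32). First, the Gauss rule at its zeros has positive weights and integrates polynomials of degree less than $2n$ exactly against $e^{-s}ds$ on $(0,\infty)$. Second, its largest zero is

$$x_n=4n-(a+o(1))(16n)^{1/3}.\tag{A.8}$$

**Lemma 5.** *(i) Some regular sequence admits measures of defect zero supported in $[0,M-a+o(1)]$.*

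*(ii) There is a probability density $P$ such that both $P$ and $Q(u)=-(u+a)P(u)$ are edge limits, and $\int Q\le0$.*

**Proof.** Take $2n$ copies of $\lambda=1/2$. Then $V$ consists of $e^{-s}$ times the polynomials of degree less than $2n$, while $M=4n$ and $\ell=(16n)^{1/3}$. Rescaled to $\ell=1$, this sequence is regular. Multiplying each Gauss weight by the exponential of its node proves (i).

For (ii), let $f_n\in V$ be the probability density proportional to $e^{-s}\mathcal L_n(s)^2/(s-x_n)^2$. The function $(x_n-s)f_n$ also lies in $V$. Its integral is zero, because $\mathcal L_n$ is orthogonal to polynomials of lower degree. After rescaling and translating by $-M$, we obtain densities $P_n$ with means $u_n\to-a$.

By lemma 3(ii), $\int(u-u_n)_+P_n$ is bounded. Hence so is $\int|u-u_n|P_n$, which is twice as large. The $P_n$ are therefore tight, and an edge limit $P$ of them is a probability density. The functions $(u_n-u)P_n$ are bounded in $L^1$ and converge to $Q$, so $Q$ is an edge limit. Equation A.6, with $c=-a-1$, gives $\int Q\le0$. ∎

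Schedules may be arbitrarily hot. The next lemma shows that accurate ones nevertheless have bounded local averages.

**Lemma 6.** *Fix $c\in\mathbb R$ and $C_1>0$. Consider a regular sequence or, provided $c<0$, a sequence with $\ell\to0$. Let $\bar\nu_n$ be finite positive measures on $[-M,c]$ such that $|\int\Phi\,d\bar\nu_n|\le C_1\|\Phi\|_1$ for all test functions. Then $\kappa_n=\sup_u\bar\nu_n[u-1,u]$ is bounded.*

**Proof.** By lemma 4, there are test functions $\Pi_n$ converging in $\|\cdot\|_W$ to a continuous $\Pi\ge0$ that is positive on $[c-1,c]$. For a regular sequence, take $\Pi=P*\chi*\chi$, which is positive everywhere because $P$ has isolated zeros. In the other case, take a bump that is positive on $[c-1,c]$.

Choose $x\ge0$ with $\bar\nu_n[c-x-1,c-x]\ge\kappa_n/2$. Since $\Pi_n(\cdot+x)$ is a test function,

$$C_1\|\Pi_n\|_1\ \ge\ \int\Pi_n(u+x)\,d\bar\nu_n(u)\ \ge\ \kappa_n\Big(\frac12\min_{[c-1,c]}\Pi-2\|\Pi_n-\Pi\|_W\Big).$$

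The left side is bounded, and the factor in parentheses has a positive limit. ∎

**Lemma 7.** *Suppose a regular sequence admits finite positive measures $\nu_n$ on $[0,M+c]$ with $d(\nu_n)\to0$. Let $c'>c$. Then no nonzero edge limit $F$ satisfies both $F\ge0$ on $(-\infty,c']$ and $\int F\le0$. In particular, $c\ge-a$.*

**Proof.** By equation A.1 and lemma 6, the $\bar\nu_n$ give uniformly bounded mass to unit intervals. Pass to a subsequence that converges vaguely to a positive measure $\bar\nu$ on $(-\infty,c]$. The mass bound implies that $\int\Phi_n\,d\bar\nu_n\to\int\Phi\,d\bar\nu$ whenever test functions $\Phi_n$ converge to $\Phi$ in $\|\cdot\|_W$. Using lemma 4(ii), equation A.1, and $M\to\infty$, we obtain

$$\int(G*\chi*\chi)\,d\bar\nu=\int G\qquad\text{for every edge limit }G\text{ and every bump }\chi.\tag{A.9}$$

Taking $G=P$ shows that $\bar\nu\ne0$.

Suppose $F$ is as in the statement, and choose $\chi$ supported in $[-(c'-c)/2,0]$. Since $F$ has isolated zeros, $F*\chi*\chi>0$ on $(-\infty,c]$. Equation A.9 then gives $\int F>0$, a contradiction.

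Finally, if $c<-a$, the function $Q$ of lemma 5 would be such an $F$, with $c'=-a$. ∎

To pass from a finite spectrum to an interval, we use Zolotarev's points (Akhiezer, 1990). We derive the required estimates because we need them uniformly in $k$.

**Lemma 8.** *Let $0<k<1$, $K=K(k)$, and $K'=K(\sqrt{1-k^2})$. Let $N$ be an integer with $A\stackrel{\rm def}{=}N\pi/K'\ge1$. There are distinct $z_1,\dots,z_N\in(1,1/k)$ such that*

$$\max_{[1,1/k]}|b|\le4e^{-KA},\qquad z_j|b'(z_j)|\ge Ae^{-KA},\tag{A.10}$$

$$|M-A|\le C,\qquad|\ell^3-2(1+k^2)A|\le C.\tag{A.11}$$

**Proof.** The Schwarz–Christoffel integral

$$\omega(z)=\int_0^z\frac{dx}{\sqrt{(1-x^2)(1-k^2x^2)}}=z+\frac{1+k^2}6z^3+\cdots$$

maps the first quadrant onto a rectangle, sending $0,1,1/k,\infty$ to $0,K,K+iK',iK'$. Put $q=e^{-\pi K/K'}$, so that $q^N=e^{-KA}$. By reflection, $\zeta=e^{-\pi\omega/K'}$ maps the right half-plane slit along $[1,1/k]$ onto the annulus $q<|\zeta|<1$. It has modulus 1 on the imaginary axis. On the two sides of the slit it equals $qe^{\mp i\phi(x)}$, where $\phi$ increases from $0$ to $\pi$ and

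$$\phi'(x)=\frac{\pi}{K'\sqrt{(x^2-1)(1-k^2x^2)}}\ge\frac\pi{K'x}.$$

The function $U=\zeta^N+q^{2N}\zeta^{-N}$ takes the value $2q^N\cos N\phi$ on both sides of the slit. It is therefore analytic in the whole right half-plane. It has no zeros off the slit, where $|\zeta|>q$. On the slit it has $N$ zeros $z_j$, and these are simple because

$$|U'(z_j)|=2q^NN\phi'(z_j)\ge2q^NA/z_j.$$

Form $b$ from these points. Then $U/b$ is analytic and zero-free in the half-plane and continuous up to its boundary, including infinity. Its modulus on the boundary is within $q^{2N}\le e^{-\pi}$ of 1. Hence $\frac12\le|U/b|\le2$ throughout, which gives equation A.10.

On the disk $|z|\le1/2$, the function $\log b+A\omega$ is analytic and odd. On the right half of the disk, its real part is

$$\log|b/U|+\log|1+(q/\zeta)^{2N}|.$$

There $|\omega|<1$, and $K\ge\pi/2$, so $|q/\zeta|^{2N}=e^{-2A(K-\operatorname{Re}\omega)}\le e^{-1}$. The real part is thus bounded by an absolute constant, and by oddness the bound holds on the whole disk. The coefficients of $z$ and $z^3$ are therefore bounded. They are $A-M$ and $A(1+k^2)/6-\ell^3/12$. ∎

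**Theorem 1.** *There is an absolute constant $C$ for which the following hold.*

*(i) If $0<\delta\le1$ and $t\ge M+(C+2\log(1/\delta))\ell$, there is an exact schedule of length $t$ with $|v-1|\le\delta$ on $[0,t]$.*

*(ii) Every spectrum satisfies $|t_*-M|\le C\ell$.*

*(iii) Along any sequence of spectra with $\lambda_1\ell\to\infty$, we have $(t_*-M)/\ell\to-a$.*

**Proof.** (i) Rescale so that $\ell=1$. For $C$ large enough, lemma 3(ii) gives $\int_t^\infty|f|\le\frac\delta2\|f\|_1$ on $V$. Hence $\int_t^\infty|f|\le\delta\int_0^t|f|$, and lemma 1(ii) applies.

(ii) The upper bound is part (i) with $\delta=1$. If the lower bound fails, there is a sequence with $(M-t_*)/\ell\to\infty$. Rescale so that $M-t_*=3$. Then $\ell\to0$, $M\ge3$, and there are exact schedules of length $M-2$. Their translated measures $\bar\nu_n$ satisfy the hypotheses of lemma 6 with $c=-2$.

Let $\chi$ be a bump supported in $[-1,0]$, and let $\Phi_n\to\chi$ be test functions from lemma 4(i). Since $\chi$ vanishes on the support of $\bar\nu_n$,

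$$\Big|\int\Phi_n\,d\bar\nu_n\Big|\le\kappa_n\|\Phi_n-\chi\|_W\to0.$$

By exactness, however, this integral equals $\int_{-M}^\infty\Phi_n$, which tends to 1.

(iii) Rescale so that the sequence is regular. The last assertion of lemma 7, applied to subsequences, gives $\liminf(t_*-M)\ge-a$.

Suppose that $t_*>M+c'$ along a subsequence, for some $c'>-a$. Lemma 1(i) provides $f_n\in V$ with $\|f_n\|_1=1$, $f_n\ge0$ on $[0,M+c']$, and $\int f_n\le0$. These conditions force $\int_{M+c'}^\infty|f_n|\ge1/2$. An edge limit $F$ of the $f_n$ thus has $\int_{c'}^\infty|F|\ge1/2$ and is nonzero. It is nonnegative on $(-\infty,c']$, and $\int F\le0$ by equation A.6. This contradicts lemma 7, applied to the measures of lemma 5(i) with any $c\in(-a,c')$. ∎

**Remark 1.** We prove equation 3.1. If the network starts at equilibrium at temperature $v_0\tau$, the condition $\sigma_t=\sigma_\infty$ becomes

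$$\int_0^tfv=\int_0^\infty f-v_0\int_t^\infty f\qquad\text{for all }f\in V.\tag{A.12}$$

Let $\tilde v$ be the schedule of theorem 1(i) with $\delta=\min(1,|1-v_0|^{-1})$. Then $v=1+(1-v_0)(\tilde v-1)$ is nonnegative on $[0,t]$ and satisfies equation A.12. This gives the upper bound.

For the lower bound, repeat the proof of theorem 1(ii), using schedules of length at most $M-2$. Lemma 6 applies with $C_1=1+v_0$, so again $\int\Phi_n\,d\bar\nu_n\to0$. Equation A.12 requires the limit to be $1-v_0\ne0$.

**Theorem 2.** *Fix $0<m<L\le\infty$ and let $k=m/L$. Then equation 2.6 holds as $t\to\infty$. Moreover, for each fixed $\delta\in(0,1]$, there are schedules of length $t$ with $|v-1|\le\delta$ on $[0,t]$ and*

$$\sup_{m\le\lambda\le L}|r_v(\lambda)|\le\exp\big(-2mK(k)\,t+O(t^{1/3})\big).$$

**Proof.** Choose the unit of time so that $2m=1$. Then $z=2\lambda$ ranges over $[1,1/k]$, and the claim is

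$$\log(1/\epsilon_t)=K(k)\big(t+(a+o(1))\ell_t\big),\qquad \ell_t=(2(1+k^2)t)^{1/3}.$$

Work along an arbitrary sequence $t\to\infty$, and fix $\eta\in(0,a)$.

We apply lemma 8 with modulus $k_t=k$ if $k>0$ and $k_t=1/(2t)$ if $k=0$. In both cases $K=K(k)+O(t^{-2})$ and $K'=O(\log t)$. The available values of $A$ are spaced by $\pi/K'\le2$. Whenever $A=t+O(t^{1/3})$, equation A.11 gives $M=A+O(1)$ and $\ell/\ell_t\to1$. In particular, $\lambda_1\ell\to\infty$.

*Construction of a schedule.* Choose $A=t+(a-\eta)\ell_t+O(1)$. By theorem 1(iii), for large $t$ there is a schedule $v$ of length $t-1\le M$ that is exact for the points of lemma 8. Lemma 6, applied with $c=0$ after rescaling, shows that $v$ has integral $O(\ell)$ over each interval of length $\ell$. Hence $\int v=O(t)$.

Let $w=1-v$ on $[0,\infty)$, so that $r_v(z/2)=z\hat w(z)$. On the half-plane $\operatorname{Re}z\ge1/t$, the function $\hat w=1/z-\hat v$ is $O(t)$ and vanishes at every $z_j$. On the boundary line of this half-plane,

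$$|b(z)|\ge b(1/t)\ge e^{-2M/t},$$

which is bounded away from zero. The function $\hat w/b$ is analytic and bounded in the half-plane, so the maximum principle gives $|\hat w|\le O(t)|b|$ there.

Now append a final stage of unit length at the nominal temperature. That is, let $v_1(s)=1$ for $s<1$ and $v_1(s)=v(s-1)$ for $s\ge1$. This schedule has length $t$, and for $z\ge1$,

$$|r_{v_1}(z/2)|=ze^{-z}|\hat w(z)|\le O(t)\,ze^{-z}|b(z)|.\tag{A.13}$$

On $[1,1/k_t]$, this is $O(te^{-KA})$ by equation A.10. If $k=0$, we must also consider $z\ge2t$. There $|b|\le1$, so the bound is $O(t^2e^{-2t})$, which is smaller because $\pi/2<2$. Thus

$$\log(1/\epsilon_t)\ge K(k)\big(t+(a-\eta)\ell_t\big)-O(\log t).\tag{A.14}$$

For the assertion about $\delta$, choose instead $A=t-C_\delta\ell_t+O(1)$ with $C_\delta$ large, and take $v$ from theorem 1(i). Equation A.13 holds as before.

*No schedule does better.* Choose $A=t+(a+\eta)\ell_t+O(1)$. Suppose that, along a subsequence, there are schedules of length $t$ with $|r_v(z_j/2)|\le t^{-1}e^{-KA}$ for all $j$.

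Let $f=\sum_jc_je^{-z_js}\in V$. The coefficient $c_j$ is the residue of $\hat f=bh$ at $-z_j$. Since $b(z)b(-z)=1$, the residue of $b$ there has modulus $1/|b'(z_j)|$. Lemma 3(i) therefore gives $|c_j|\le\|f\|_1/|b'(z_j)|$. By equation A.10,

$$\Big|\int f-\int fv\Big|=\Big|\sum_j\frac{c_j\,r_v(z_j/2)}{z_j}\Big|\le\frac{N}{At}\|f\|_1=\frac{K'}{\pi t}\|f\|_1 .$$

The defects of these schedules thus tend to zero, while $(t-M)/\ell\to-a-\eta$. After rescaling, this contradicts lemma 7 with $c=-a-\eta/2$. Hence $\epsilon_t\ge t^{-1}e^{-KA}$ for large $t$, and

$$\log(1/\epsilon_t)\le K(k)\big(t+(a+\eta)\ell_t\big)+O(\log t).\tag{A.15}$$

Since $\eta$ is arbitrary, equations A.14 and A.15 prove the theorem. ∎

**Remark 2.** We check that CD reaches the fixed point used in equation 2.2. Suppose $|r_v|\le\varepsilon<1$ on $[m,L]$, and suppose the spectrum of $\theta_{\rm ML}$ lies in $[m/(1-\varepsilon),L/(1+\varepsilon)]$. For every symmetric $\theta$ we have $\sigma_t=g(\theta)$, where $g(\lambda)=2\tau\int_0^te^{-2\lambda s}v(s)\,ds$ is strictly decreasing on $\mathbb R$. The eigenvalues of $S$ lie in $[g(L),g(m)]$, with $g(\infty)=0$. Hence $\theta_{\rm CD}=g^{-1}(S)$ is the only fixed point, and its spectrum lies in $[m,L]$.

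Let $(\alpha_i,e_i)$ and $(\tilde\alpha_j,\tilde e_j)$ be orthonormal eigensystems of $\theta$ and $\theta_{\rm CD}$. Along the flow $\dot\theta=H_t$, the squared Frobenius distance to $\theta_{\rm CD}$ has derivative

$$\frac1\tau\sum_{i,j}(e_i'\tilde e_j)^2(\alpha_i-\tilde\alpha_j)\big(g(\alpha_i)-g(\tilde\alpha_j)\big),$$

which is negative unless $\theta=\theta_{\rm CD}$. The flow therefore converges, and $\|\theta_{\rm CD}\theta_{\rm ML}^{-1}-I\|\le\varepsilon$.

Conversely, every $\theta$ with spectrum in $[m,L]$ is the CD solution for a target with $S=g(\theta)$. Thus $\epsilon_t$ is exactly the least worst-case relative bias over CD solutions with spectrum in $[m,L]$.
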